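# Sharp Worst-Case Analysis of Elimination in Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Track-and-Stop samples so as to confirm its current maximum-likelihood champion. Eliminating hypotheses is known to preserve its first-order stopping time, and the gain has been attributed to lower-order terms in the confirmation of the true hypothesis. We ask what elimination does while the champion is wrong. For Gaussian instances with $K$ hypotheses, weak signals and smallest nonzero divergence $\Delta$, the worst-case expected number of wrong-champion rounds is $\Theta(K^{3/2}/\Delta)$ without elimination. With elimination at threshold $\gamma\ge\log K$, it is $\Theta(K\min\{\gamma,\sqrt K\}/\Delta)$. Separating the elimination and stopping thresholds therefore reduces this overhead to $O(K\log K/\Delta)$ at every error level $\delta$, while keeping the error guarantee and the optimal leading term. On a single instance, elimination changes the largest expected stopping time by a factor of at most $O(1+K/\log(K/\delta))$. This order is attained both as a speed-up and as a slowdown.

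## I. INTRODUCTION

In active hypothesis testing, a controller chooses measurements one at a time until it can name the state of a system with error probability at most $\delta$. In fault isolation and anomaly search, $\delta$ is a fixed specification, while the number $K$ of candidate states may be large. Finding a plausible candidate can then take much longer than confirming it.

Chernoff [2] proposed to sample from the max-min allocation that best confirms the current maximum-likelihood estimate. Track-and-Stop (TaS) [3] follows this allocation deterministically, and Naghshvar and Javidi [4] precede it with an exploration phase. For a fixed instance and $\delta\to0$, the first-order stopping time is understood. Finer terms were obtained by Keener [5], Lalley and Lorden [6], and Peng and Cheng [7].

Less is known about the dependence on $K$. Mukherjee, Tripathy and Nowak [8] bound the exploration cost of Chernoff's rule by a multiple of $\log K/D_1$, where $D_1$ is the smallest rate that any champion's allocation provides against any opponent of the truth. This rate can vanish once some actions are uninformative for some pairs. Gan, Jia and Li [9] allow such actions and work with the smallest nonzero divergence $\Delta$. Their decision-tree algorithm uses $O(K\log(K/\delta)/\Delta)$ samples, but is not guaranteed to attain Chernoff's rate.

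Elimination discards implausible opponents and recomputes the allocation against the rest. Tirinzoni and Degenne [10] proved that it never delays stopping under a fixed sampling rule, and that using it for sampling preserves the usual guarantees. Lin, Nguyen, Xu and Ruchkin [1] analyzed TaS with champion-specific active sets and located the gain in a lower-order concentration term. They expect no gain in the cost of champion stabilization, because stabilization precedes the first elimination as $\delta\to0$. They leave separated elimination and stopping thresholds for future work.

This paper shows that, when $K$ is large, elimination reduces the worst-case stabilization cost by a polynomial factor. The contributions are as follows.

- **Sharp cost of wrong champions.** We determine the worst-case number of wrong-champion rounds, up to absolute constants, for every elimination threshold $\gamma\ge\log K$. At fixed $\delta$, the worst-case stopping time has order $K^{3/2}/\Delta$ without elimination and $K\log K/\Delta$ with it.
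- **Separated thresholds.** Eliminating at level $\log K$ for sampling only retains this gain for every $\delta$. The resulting overhead is within a factor $O(\log K)$ of the best possible for any policy.
- **Sharp range of the effect.** We determine the largest factor by which elimination can change the maximal expected stopping time on an instance. The largest possible loss has the same order as the largest possible gain.

The exponent $3/2$ and the use of a finite plane come from the work of Kushilevitz, Linial, Rabinovich and Saks on witness sets [11]. One of our counting arguments is a noisy version of the disagreement principle of Cohn, Atlas and Ladner [12].

## II. PRELIMINARIES

### A. Sensing Model

Let $\mathcal H$ be a set of $K\ge3$ hypotheses and $\mathcal A$ a finite set of actions. Under $h$, action $a$ returns an independent $\mathcal N(\mu_{a,h},1)$ observation. The divergences are
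$$d_a(h,g)=\tfrac12(\mu_{a,h}-\mu_{a,g})^2 .$$
Action $a$ *separates* $h$ and $g$ if $d_a(h,g)>0$. We assume that every pair is separated by some action, and define
$$\Delta=\min\{d_a(h,g):d_a(h,g)>0\},\qquad \eta=(|\mathcal A|+1)\max_{a,h,g}d_a(h,g).$$
The quantity $\eta$ bounds the information lost by rounding allocations to whole samples. An instance is *weak-signal* if $\eta\le1$. Theorem 1 holds for every $\eta$, and sharpness is proved within the weak-signal class.

After $t$ observations, $N_a(t)$ is the number of uses of $a$, and $Z_t(h,g)$ is the log-likelihood ratio of $h$ against $g$. The *champion* $\hat h(t)$ is the maximum-likelihood hypothesis, with ties broken by a fixed order.

### B. Policy and Objective

Fix $\delta\in(0,0.1]$ and put
$$\beta=\log(K/\delta),\qquad \kappa=1+\log K\le\beta .$$
A policy is *$\delta$-PAC* if, under every hypothesis, it stops almost surely and errs with probability at most $\delta$. For a true hypothesis $h^*$ and stopping time $\tau$, the number of *wrong-champion rounds* is
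$$B=\#\{0\le t<\tau:\hat h(t)\ne h^*\}.$$
Expectations are under $h^*$ unless marked otherwise. For a policy $\pi$, write $\bar\tau(\pi)=\max_h\mathbb E_h[\tau]$. The letters $c,C$ denote positive absolute constants.

### C. Oracle Benchmark

For nonempty $S\subseteq\mathcal H\setminus\{h\}$, let
$$D^*(h;S)=\max_w\min_{g\in S}\sum_a w_a d_a(h,g),$$
where $w$ ranges over probability vectors on $\mathcal A$. Let $w^*(h;S)$ be any maximizer. Write $D(h)=D^*(h;\mathcal H\setminus\{h\})$ and $D_0=D(h^*)$. Using one separating action per opponent shows that
$$D^*(h;S)\ge D(h)\ge\Delta/(K-1).$$

## III. TRACK-AND-STOP WITH TWO THRESHOLDS

### A. Baseline

In round $t$, a policy chooses a *sampling set* $S_t$ and the target $u(t)=w^*(\hat h(t);S_t)$. With $W(t)=\sum_{s<t}u(s)$, C-Tracking selects
$$A_{t+1}\in\arg\max_a\,\bigl(W_a(t+1)-N_a(t)\bigr).$$
This is the rule displayed in [1]. It omits the forced-exploration step of [3], which our analysis does not need.

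TaS takes $S_t=\mathcal H\setminus\{\hat h(t)\}$. It stops and recommends the champion once $Z_t(\hat h(t),g)\ge\beta$ for all $g\ne\hat h(t)$.

### B. Elimination

Following [1], the active-opponent set of $i$ at threshold $x\in(0,\infty]$ is
$$G_t^x(i)=\{g\ne i:\ Z_s(i,g)<x\text{ for all }s\le t\text{ with }\hat h(s)=i\}.$$

**Algorithm 1: $\mathrm{Elim}(\gamma)$, for $\gamma\in[\log K,\infty]$.** In round $t$, with $i=\hat h(t)$:

1. If $G_t^\beta(i)=\emptyset$, stop and recommend $i$.
2. If $G_t^\gamma(i)\ne\emptyset$, set $S_t=G_t^\gamma(i)$. This is a *first-stage* round.
3. Otherwise set $S_t=G_t^\beta(i)$. This is a *second-stage* round.
4. Track $w^*(i;S_t)$ and take one observation.

Second-stage rounds occur only if $\gamma<\beta$. In the terminology of [1], $\mathrm{Elim}(\beta)$ is *FullElim* and $\mathrm{Elim}(\infty)$ is *StopElim*. We use constant thresholds; Remark 2 treats the time-dependent threshold of [1].

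By *the family* we mean all policies $\mathrm{Elim}(\gamma)$ together with TaS, to which we assign $\gamma=\infty$. A policy in the family recommends $h$ only if $\sup_t Z_t(h,g)\ge\beta$ for every $g\ne h$. Ville's inequality gives
$$\mathbb P_g(\text{recommend }h)\le e^{-\beta}. \tag{1}$$
Theorem 1 shows that $\tau$ is finite, so every policy in the family is $\delta$-PAC.

## IV. WORST-CASE ANALYSIS OF THE STOPPING TIME

This section states the results and explains their mechanisms. Complete proofs are in the Appendix.

### A. Upper Bounds

Without elimination, a wrong champion $i$ holds its place for $O(1/D(i))$ rounds in expectation, and much of that effort may go to opponents that are already refuted. With elimination, every targeted action separates two hypotheses that are still plausible. It therefore separates at least one of them from the truth. Each hypothesis absorbs only about $\gamma$ units of such information before it ceases to be plausible.

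**Theorem 1 (Finite-sample bounds).** Let $\psi(x)=(\sqrt{x+\kappa}+\sqrt\kappa)^2+\eta$. On every instance, every policy in the family satisfies
$$\mathbb E[\tau]\le\frac{\psi(\beta)+\psi(\gamma)\mathbf 1\{\gamma<\beta\}}{D_0}+\mathbb E[B], \tag{2}$$
$$\mathbb E[B]\le C(1+\eta)\min\Bigl\{\sum_{i\in\mathcal H}\frac1{D(i)},\ \frac{K\gamma}{\Delta}\Bigr\}\le 2C(1+\eta)\,\frac{K\min\{\gamma,\sqrt K\}}{\Delta}. \tag{3}$$
FullElim also satisfies
$$\mathbb E[\tau]\le\frac{K-1}{\Delta}\Bigl[\bigl(\sqrt{\beta+1}+1\bigr)^2+\eta\Bigr]. \tag{4}$$

### B. Matching Lower Bound and Main Result

**Theorem 2 (Sharpness at every threshold).** There is an absolute constant $K_0$ with the following property. For every $K\ge K_0$, every $\delta\le0.1$ and every policy in the family, some weak-signal instance with $\Delta=1/(4K+4)$ and some $h^*$ satisfy
$$\mathbb E[B]\ge c\,\frac{K\min\{\gamma,\sqrt K\}}{\Delta}.$$

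**Corollary 1 (Worst-case orders).** For $K\ge K_0$, the suprema over weak-signal instances and true hypotheses have the following orders, uniformly in $\delta\le0.1$.

| Policy | $\sup\Delta\,\mathbb E[B]$ | $\sup\Delta\,\mathbb E[\tau]$ |
|---|---|---|
| TaS, StopElim | $K^{3/2}$ | $K^{3/2}+K\beta$ |
| FullElim | $K\min\{\beta,\sqrt K\}$ | $K\beta$ |
| $\mathrm{Elim}(\log K)$ | $K\log K$ | $K\beta$ |

**Remark 1 (Source of the gain).** StopElim has the same orders as TaS, so the gain comes from reallocation. Once $\beta\ge\sqrt K$, FullElim has the same worst-case order of $\mathbb E[B]$ as TaS. This agrees with the reasoning of [1] for $\delta\to0$. Separated thresholds retain the gain in that regime too.

**Corollary 2 (Separated thresholds).** On every weak-signal instance, the $\delta$-PAC policy $\mathrm{Elim}(\log K)$ satisfies
$$\mathbb E[\tau]\le\frac{\beta+2\sqrt{\beta\kappa}}{D_0}+\frac{CK\log K}{\Delta}.$$
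No $\delta$-PAC algorithm satisfies this bound uniformly with the last term replaced by $o(K)/\Delta$.

**Remark 2 (Time-dependent threshold).** Replace $\beta$ by $\beta+b\log t$ for a fixed $b$, as in [1]. On the instance of Theorem 2 with $\gamma=\infty$, TaS and StopElim still need $cK^{3/2}/\Delta$ samples in expectation, whereas FullElim needs $O_b(K\beta/\Delta)$.

### C. Largest Gain and Largest Loss

An allocation designed against one opponent can incidentally reveal the truth. Removing that opponent can switch this information on or off.

**Theorem 3 (Range of the effect).**

(a) On every weak-signal instance, any two policies $\pi,\pi'$ in the family satisfy
$$\bar\tau(\pi)\le C(1+K/\beta)\,\bar\tau(\pi').$$

(b) Let $K\ge28$ be a multiple of four and let $\delta\le0.1$. There is a weak-signal instance with
$$\bar\tau(\mathrm{TaS})\ge c(1+K/\beta)\,\bar\tau(\mathrm{FullElim}),$$
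and another with
$$\bar\tau(\mathrm{FullElim})\ge c(1+K/\beta)\,\bar\tau(\mathrm{TaS}).$$
Both statements also hold with StopElim in place of TaS.

The slowdown is consistent with [10], whose pathwise comparison keeps the sampling rule fixed.

## V. EXTREMAL ENVIRONMENTS

Three environments establish the lower bounds. Means are given in units of $\sqrt{2\varepsilon}$, so a difference of $y$ units has divergence $\varepsilon y^2$. Unspecified means are zero.

### A. Plane Environment

Let $q$ be prime. The plane $\mathbb F_q^2$ has $q^2$ points and $q^2$ nonvertical lines. Each such line contains $q$ points, each point lies on $q$ such lines, and two lines share at most one point.

Take $\lfloor K/(20q^2)\rfloor$ disjoint copies of this configuration, and let $m$ be the total number of lines. Add points lying on no line until there are $K$ lines and points in all. These are the hypotheses, and each has one action:

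- For a line $\ell$, action $a_\ell$ has mean $1$ under $\ell$ and under every point of $\ell$.
- For a point $p$, action $a_p$ has mean $2$ under $p$.

Set $\varepsilon=\Delta=1/(4K+4)$, so that $\eta=1$. A champion line spends most of its effort on its own points, and those samples say nothing about which line is true.

### B. Locator Environment

There are $K=2m$ hypotheses $(i,z)$, with location $i\in\{1,\dots,m\}$ and status $z\in\{0,1\}$. Two hypotheses that differ only in $z$ are *twins*. Probe $a_j$, for $1\le j\le m$, has mean $z+2\cdot\mathbf 1\{i=j\}$. The locator $r$ has mean $4(i-1)$.

The oracle uses the locator only after the champion's twin has been eliminated.

### C. Guide Environment

There are $K=4m+4$ hypotheses and actions $a_0,\dots,a_m,r$. Below, $1\le i\le m$ and $z\in\{0,1\}$. Twins again differ only in $z$.

| Hypothesis | $a_0$ | $a_i$ (own index) | $r$ |
|---|---|---|---|
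| main $(i,z)$ | $0$ | $11+z$ | $8Ri$ |
| guide $(i,z)$ | $R+2i+z$ | $11.5$ | $8Ri+4R$ |
| starter $(\pm,z)$ | $\pm(11+z)$ | $0$ | $0$ |

A starter comes first in the tie-breaking order. Put
$$\lambda=\frac1{(m+3)(8m+4)^2},\qquad R=\sqrt{\lambda/\varepsilon},$$
and take $\varepsilon$ small enough that $R\ge2m+12$. Then $\eta=1$.

The guides force TaS to use the revealing action $r$. FullElim discards them before it ever uses $r$.

## VI. CONCLUSION

Elimination improves the worst-case dependence of Track-and-Stop on the number of hypotheses from $K^{3/2}$ to $K\log K$. The improvement occurs while the champion is wrong, and a separate sampling threshold preserves it at every confidence level. On individual instances, reallocation can help or hurt by a factor of order $1+K/\log(K/\delta)$, and by no more.

The analysis is limited to Gaussian observations, and sharpness is proved for weak signals. The constants, including $K_0$, are large and unoptimized, and no simulations are reported. The guide environment is deliberately adversarial and does not suggest that slowdowns are typical. The sharp dependence on $\eta$ for strong signals remains open.

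## APPENDIX

### A. Basic Ingredients

Define the *collected* and *planned* information by
$$I_t(h,g)=\sum_aN_a(t)d_a(h,g),\qquad J_t(h,g)=\sum_aW_a(t)d_a(h,g).$$
We also use a reference law $\mathbb P_0$ under which all means are zero, and allow $h=0$ in $d_a,Z_t,I_t,J_t$. In each environment of Section V, every action has mean zero under some hypothesis. Allowing $h=0$ therefore does not increase $\eta$.

Rounds are indices $t<\tau$, and all processes are frozen at $\tau$. Several proofs count the rounds of some kind by examining the last one. Formally, one examines the last one before time $n$ and lets $n\to\infty$.

**Lemma 1 (Tracking).** We have $N_a(t)\le W_a(t)+1$, and $N_a(t)=0$ whenever $W_a(t)=0$. Moreover, $J_{t+1}(h,g)\le I_t(h,g)+\eta$.

*Proof.* The numbers $W_a(t+1)-N_a(t)$ sum to one, so the selected one is positive. The first two claims follow by induction. Since $\sum_a(W_a(t)-N_a(t))=0$,
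$$\sum_a(W_a(t)-N_a(t))_+=\sum_a(N_a(t)-W_a(t))_+\le|\mathcal A|.$$
The target $u(t)$ adds one more unit of mass, which gives the last claim. ∎

Under $\mathbb P_h$, an increment of $Z_t(h,g)$ is conditionally $\mathcal N(d,2d)$, where $d$ is the divergence of the selected action. Hence, for every real $\theta$,
$$\exp\bigl(-\theta Z_t(h,g)+\theta(1-\theta)I_t(h,g)\bigr) \tag{5}$$
is a martingale starting at one.

Let $\xi_g^\theta\ge0$ be the supremum over $t$ of the exponent in (5), where $h$ is the law generating the data. Ville's inequality gives $\mathbb P_h(\xi_g^\theta\ge y)\le e^{-y}$. Thus $\mathbb E_h\xi_g^\theta\le1$ and $\mathbb E_h\max_g\xi_g^\theta\le\kappa$. Write $\xi_g$ for the case $\theta=1/2$, and put $\xi=\max_g\xi_g$.

**Lemma 2 (Plausible hypotheses have received little information).** Let $\theta\in(0,1)$. In any round with $Z_t(h,g)\le x$,
$$J_{t+1}(h,g)\le\frac{x+\xi_g^\theta/\theta}{1-\theta}+\eta . \tag{6}$$
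For $\theta=1/2$, the right side is $2x+4\xi_g+\eta$.

Under $h^*$, if $i=\hat h(t)$ and $g\in G_t^x(i)$, then $Z_t(h^*,i)\le0$, $Z_t(h^*,g)<x$, and
$$J_{t+1}(i,g)\le4x+16\xi+4\eta . \tag{7}$$

*Proof.* The definition of $\xi_g^\theta$ bounds $I_t(h,g)$, and Lemma 1 gives (6). The champion maximizes the likelihood, so $Z_t(h^*,i)\le0$. Consequently $Z_t(h^*,g)=Z_t(h^*,i)+Z_t(i,g)<x$. For (7), use $d_a(i,g)\le2d_a(h^*,i)+2d_a(h^*,g)$ and apply (6) twice. ∎

We will optimize (6) using
$$\min_{0<\theta<1}\frac{x+y/\theta}{1-\theta}=\bigl(\sqrt{x+y}+\sqrt y\bigr)^2\qquad(x,y>0). \tag{8}$$

**Lemma 3 (Witness sets, after [11]).** $\sum_i1/D(i)\le2K^{3/2}/\Delta$.

*Proof.* Let $n_i$ be the least number of actions that together separate $i$ from all other hypotheses. Uniform sampling over these actions gives $1/D(i)\le n_i/\Delta$.

Consider a block of $k$ hypotheses. By repeatedly refining a partition, we find at most $k-1$ actions that separate all pairs in the block. Each hypothesis outside the block agrees on these actions with at most one member, and one more action separates it from that member. The sum of $n_i$ over the block is therefore at most $k(k-1)+K-k$.

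Partition $\mathcal H$ into at most $\lceil\sqrt K\rceil$ blocks of size at most $\lceil\sqrt K\rceil$. Summing gives $\sum_in_i\le2K(\lceil\sqrt K\rceil-1)\le2K^{3/2}$. ∎

**Lemma 4 (Information lower bound).** A policy in the family with finite expected stopping times satisfies $\mathbb E_h[\tau]\ge\beta/(2D(h))$.

*Proof.* Lemma 1 of [13] states that, for every event $E$ determined at time $\tau$,
$$\sum_a\mathbb E_h[N_a(\tau)]\,d_a(h,g)\ge\mathrm{kl}(\mathbb P_h(E),\mathbb P_g(E)),$$
where $\mathrm{kl}$ is the binary relative entropy. Take $E=\{\text{recommend }h\}$. By (1), the right side is at least $0.9\beta-\log2$, which exceeds $\beta/2$ because $\beta\ge\log30$. The minimum of the left side over $g\ne h$ is at most $D(h)\mathbb E_h[\tau]$. ∎

### B. Proof of Theorem 1

**Correct-champion rounds.** First let $\gamma\ge\beta$, and consider the last round $t$ with champion $h^*$. The policy has not stopped, so some $g\in S_t$ has $Z_t(h^*,g)<\beta$. This $g$ belonged to every earlier sampling set of $h^*$. Each round with champion $h^*$ therefore added at least $D_0$ to $J(h^*,g)$.

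By (6), the number of these rounds is at most
$$\frac1{D_0}\Bigl(\frac{\beta+\max_g\xi_g^\theta/\theta}{1-\theta}+\eta\Bigr).$$
Taking expectations and using (8) gives $\psi(\beta)/D_0$. If $\gamma<\beta$, apply the same argument to each stage, with thresholds $\gamma$ and $\beta$. This proves (2).

**First-stage rounds.** Let $\gamma<\infty$, and consider a first-stage round with champion $i$. Every action in the support of $u(t)$ separates $i$ from some $g\in S_t$. Otherwise, deleting its mass and renormalizing would improve the allocation.

Such an action separates $h^*$ from $i$ or from $g$, with divergence at least $\Delta$. By Lemma 2, both $Z_t(h^*,i)$ and $Z_t(h^*,g)$ are below $\gamma$. Hence
$$\Delta\le\sum_{g\ne h^*}\mathbf 1\{Z_t(h^*,g)<\gamma\}\,\bigl(J_{t+1}(h^*,g)-J_t(h^*,g)\bigr).$$
Sum over first-stage rounds. For each $g$, apply (6) in the last round in which its indicator is one. If $\tau_1$ is the number of first-stage rounds, this gives
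$$\Delta\tau_1\le\sum_{g\ne h^*}\Bigl(\frac{\gamma+\xi_g^\theta/\theta}{1-\theta}+\eta\Bigr). \tag{9}$$
By (8),
$$\mathbb E[\tau_1]\le\frac{K-1}\Delta\Bigl[\bigl(\sqrt{\gamma+1}+1\bigr)^2+\eta\Bigr]. \tag{10}$$
For FullElim we have $\tau_1=\tau$, which proves (4).

**Wrong-champion rounds.** Fix $i\ne h^*$. Let $B_i$ count the rounds with champion $i$ and $h^*\in S_t$. Each adds at least $D(i)$ to $J(h^*,i)$. Thus (6) with $x=0$ gives
$$D(i)B_i\le4\xi_i+\eta . \tag{11}$$

For finite $x\in\{\gamma,\beta\}$, let $B_i^x$ count the rounds with champion $i$, $S_t=G_t^x(i)$ and $h^*\notin S_t$. Together with $B_i$, these cover all rounds with champion $i$. The count $B_i^x$ vanishes outside the event
$$F_i^x=\{\sup\nolimits_t Z_t(i,h^*)\ge x\},$$
which has probability at most $e^{-x}$.

An opponent that is in $S_t$ in the last round counted by $B_i^x$ was in the sampling set in all of them. Hence (7) gives
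$$D(i)B_i^x\le(4x+16\xi+4\eta)\mathbf 1_{F_i^x}. \tag{12}$$
Since $x\ge\log K\ge1$,
$$\mathbb E[\xi\mathbf 1_{F_i^x}]\le(x+\log K)e^{-x}+\mathbb E(\xi-x-\log K)_+\le3xe^{-x}.$$
Also $xe^{-x}\le(\log K)/K$. The right side of (12) therefore has mean at most $(52+4\eta)(\log K)/K$. Summing (11) and (12) over $i$ yields
$$\mathbb E[B]\le C(1+\eta)\sum_i1/D(i).$$

A wrong champion $i$ enters the second stage only on $F_i^\gamma$. Restrict (11) to this event and use the same estimate. The expected number of wrong second-stage rounds is then at most
$$C(1+\eta)\frac{\log K}{K}\sum_i\frac1{D(i)}\le2C(1+\eta)\frac{\sqrt K\log K}{\Delta},$$
by Lemma 3. Adding (10) gives $\mathbb E[B]\le C(1+\eta)K\gamma/\Delta$. The second inequality in (3) follows from Lemma 3. ∎

### C. A Lower Bound Through the Zero-Mean Law

Write $Y_t(h)=Z_t(h,0)$, so that $Z_t(h,g)=Y_t(h)-Y_t(g)$.

**Lemma 5 (Unexplored hypotheses).** Let $h_1,\dots,h_m$ be distinct hypotheses, with $m\ge6$. Let $T$ be a positive integer and $\sigma\le\min\{T,\tau\}$ a stopping time. Suppose that
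$$\sum_{j=1}^m\mathbb P_0\bigl(I_\sigma(0,h_j)>0.01\bigr)\le0.01\,m. \tag{13}$$
Call $h_j$ *intact* if $Y_t(h_j)\ge-1$ for all $t\le\sigma$. Let $U$ be the event that more than $m/2$ of the $h_j$ are intact and that $Y_t(h)<\beta-1$ for all $h$ and all $t\le\sigma$.

(a) On $U$, we have $\sigma<\tau$, and $Y_t(\hat h(t))\ge-1$ for all $t\le\sigma$.

(b) If $\mathbb P_0(U,\ \sigma<T)\le0.2$, then $\max_j\mathbb E_{h_j}[B]\ge T/22$.

*Proof.* On $U$, every $h$ has an intact opponent $h_j$, and $Z_t(h,h_j)<\beta$ for all $t\le\sigma$. Neither stopping rule can have fired. The champion's likelihood is at least that of an intact hypothesis. This proves (a).

By (5) with $\theta=-10$, the probability that $h_j$ is not intact while $I_\sigma(0,h_j)\le0.01$ is at most $e^{-8.9}$. By (13) and Markov's inequality, at least half of the $h_j$ fail to be intact with probability at most $0.021$. By (5) with $\theta=1$, some $Y_t(h)$ reaches $\beta-1$ with probability at most $e\delta<0.272$. Thus $\mathbb P_0(U)\ge0.7$, and the assumption of (b) gives $\mathbb P_0(U,\sigma=T)\ge1/2$.

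Let $V_j$ be the number of rounds $t<\sigma$ with champion $h_j$. Then $\sum_jV_j\le\sigma$. Changing measure at $\sigma$ and keeping only the intact hypotheses on $U\cap\{\sigma=T\}$ gives
$$\sum_j\mathbb E_{h_j}[B]\ge\mathbb E_0\sum_je^{Y_\sigma(h_j)}(\sigma-V_j)\ge\frac1{2e}\Bigl(\frac m2-1\Bigr)T\ge\frac{mT}{22}.\qquad∎$$

### D. Proof of Theorem 2

Put $q_0=\min\{10^{-5}\gamma,\sqrt K/10\}$. Choose $K_0\ge10^6$ so large that $q_0\ge4$ for all $K\ge K_0$ and $\gamma\ge\log K$. Bertrand's postulate gives a prime $q\in[q_0/2,q_0]$.

Use the plane environment, for which $K/40\le m\le K/20$. We apply Lemma 5 to the $m$ lines, with
$$T=\lfloor10^{-6}qm/\Delta\rfloor .$$
Let $\sigma$ be the minimum of $T$, $\tau$, and the first time $t$ at which either of the following holds:

- fewer than three lines satisfy $\min_{s\le t}Y_s(\ell)\ge-1$;
- some line satisfies $Y_t(\ell)\ge\log K-1$.

**Step 1: Allocations before $\sigma$.** A champion point $p$ attains the largest possible rate $4\Delta$ against every opponent by using $a_p$. Line actions have divergences at most $\Delta$, so its target gives them no mass.

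Suppose that a line $\ell$ is champion at $t<\sigma$. At least two other lines $\ell'$ satisfy $Z_s(\ell,\ell')<\log K\le\gamma$ for all $s\le t$. Hence $S_t=G_t^\gamma(\ell)$, and this set contains two lines. Let $k$ be the number of points of $\ell$ in $S_t$. We claim that the target is uniquely
$$u_{a_\ell}(t)=\frac4{k+4},\qquad u_{a_p}(t)=\frac1{k+4}\quad(p\in\ell\cap S_t). \tag{14}$$

Oracle allocations are the normalized solutions of the covering program
$$\min_{x\ge0}\sum_ax_a\quad\text{subject to}\quad\sum_ax_a\,d_a(\hat h(t),g)/\varepsilon\ge1\quad(g\in S_t). \tag{15}$$
The choice $x_{a_\ell}=1$ and $x_{a_p}=1/4$ for these $k$ points is feasible, with value $1+k/4$.

For the dual, give weight $1/2$ to two lines in $S_t$ and weight $1/4$ to each of the $k$ points. The actions in (14) have load one. Other point actions have load zero. Any other line action separates $\ell$ from at most one weighted line and one weighted point, so its load is at most $3/4$.

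The dual solution is feasible and has the same value. Complementary slackness confines every optimum to the actions in (14), and the constraints then determine it.

**Step 2: Few points fall far.** By Step 1, $W_{a_\ell}$ grows only while $\ell$ is champion. In such a round before $\sigma$, we have $Z_t(0,\ell)\le1$. Thus (6) gives $\Delta W_{a_\ell}(\sigma)\le3+4\xi_\ell$, and Lemma 1 gives $\mathbb E_0I_\sigma(0,\ell)\le8$. Consequently
$$\sum_p\mathbb E_0I_\sigma(0,p)\le4\Delta T+q\sum_\ell\mathbb E_0I_\sigma(0,\ell)\le9qm .$$

Call a point *low* if $Y_t(p)\le-\gamma/2$ for some $t\le\sigma$. By (5) with $\theta=-1$,
$$\mathbb E_0\max_{t\le\sigma}\bigl(-Y_t(p)\bigr)\le2\,\mathbb E_0I_\sigma(0,p)+1 .$$
Among the $m$ points that lie on lines, the expected number of low points is therefore at most $38qm/\gamma$.

Call a line *bad* if at least half of its points are low, or if $\max_{t\le\sigma}Y_t(\ell)\ge\gamma/2$. Counting incidences and applying Ville's inequality, the expected number of bad lines is at most
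$$76qm/\gamma+me^{-\gamma/2}\le0.002\,m .$$
When $\gamma=\infty$, there are no low points and no bad lines.

**Step 3: The other lines are explored slowly.** If $\ell$ is not bad, each of its points that is not low stays in $G_t^\gamma(\ell)$ through time $\sigma$. Thus $k>q/2$ in (14), and
$$\sum_{\ell\text{ not bad}}\Delta W_{a_\ell}(\sigma)\le8\Delta T/q\le8\cdot10^{-6}m .$$
By Lemma 1, $I_\sigma(0,\ell)>0.01$ implies $\Delta W_{a_\ell}(\sigma)>0.005$. This holds for at most $0.0016\,m$ lines that are not bad. Together with Step 2, this proves (13).

**Step 4: Conclusion.** On $U$, at least three lines are intact and $\sigma<\tau$. Hence $\sigma<T$ requires some line to reach $\log K-1$. This has probability at most $em/K\le e/20<0.2$. Lemma 5 now gives a line under which
$$\mathbb E[B]\ge T/22\ge cK\min\{\gamma,\sqrt K\}/\Delta.\qquad∎$$

### E. Proof of Theorem 3

Let $D_{\min}=\min_hD(h)$. On a weak-signal instance, Theorem 1 and Lemma 4 give
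$$\frac{\beta}{2D_{\min}}\le\bar\tau(\pi)\le\frac{C(\beta+K)}{D_{\min}}$$
for every policy in the family. This proves (a). It also proves (b) when $K\le\beta$, so it remains to obtain ratios of order $K/\beta$. Every argument below about TaS applies equally to StopElim.

#### 1) Speed-up

Use the locator environment, with $\varepsilon$ small enough that $\eta\le1$ and $T=\lfloor m/(4\cdot10^4\varepsilon)\rfloor\ge1$.

Suppose that the twin of the champion $(i,z)$ belongs to $S_t$. Each probe has divergence $\varepsilon$ against the twin, and $r$ has divergence zero. Probe $a_i$ attains at least $\varepsilon$ against every opponent. Hence $u_r(t)=0$.

If the twin is absent, $r$ has divergence at least $16\varepsilon$ against every member of $S_t$, while probes have at most $9\varepsilon$. Hence $u_r(t)=1$.

For FullElim, apply (7) in the last round of each kind. Use the twin for the first kind and any member of $S_t$ for the second. Every earlier round of that kind added at least $\varepsilon$ to the planned information of the chosen pair. Therefore, under every hypothesis,
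$$\mathbb E[\tau]\le2(4\beta+16\kappa+4)/\varepsilon\le C\beta/\varepsilon .$$

TaS never uses $r$. Apply Lemma 5 with $h_j=(j,0)$ and $\sigma=\min\{T,\tau\}$. Since $\sum_jI_\sigma(0,h_j)\le4\varepsilon T\le10^{-4}m$, condition (13) holds. On $U$ we have $\sigma=T$. Thus $\bar\tau(\mathrm{TaS})\ge T/22\ge cK/\varepsilon$.

#### 2) Slowdown

Use the guide environment.

**Allocations.** Assume that the champion's twin belongs to $S_t$.

If the champion is a guide or a starter, only $a_0$ separates it from its twin, with divergence $\varepsilon$. This action has divergence at least $\varepsilon$ against every opponent. The target is therefore concentrated on $a_0$.

If the champion is a main hypothesis with index $i$, its twin forces $x_{a_i}\ge1$ in (15). This covers every opponent except the two guides with index $i$. Their coefficients in (15) are $1/4$ for $a_i$, at most $4R^2$ for $a_0$, $16R^2$ for $r$, and zero otherwise. The unique optimum is supported on $a_i$ and $r$, with $x_{a_i}=1$ and
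$$x_r=\begin{cases}3/(64R^2)&\text{if a guide with index }i\text{ belongs to }S_t,\\0&\text{otherwise.}\end{cases} \tag{16}$$
In particular, $D(h)\ge\varepsilon/2$ for every $h$.

**TaS is fast.** Fix any $h^*$. There are three kinds of wrong-champion rounds.

- The champion is not main. Each such round adds at least $\varepsilon$ to $J(h^*,g)$ for every non-main $g\ne h^*$. Applying (6) to the last such champion bounds their number by $(4\xi+1)/\varepsilon$.
- The champion is main and is not the twin of $h^*$. Every such hypothesis $g$ has $d_r(h^*,g)\ge16R^2\varepsilon$. By (16), each such round adds at least $\varepsilon/2$ to all these $J(h^*,g)$. Their number is at most $2(4\xi+1)/\varepsilon$.
- The champion is main and is the twin of $h^*$. By (11), there are at most $2(4\xi+1)/\varepsilon$ such rounds.

Thus $\mathbb E[B]\le C\kappa/\varepsilon$, and (2) gives $\bar\tau(\mathrm{TaS})\le C\beta/\varepsilon$.

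**FullElim is slow.** Apply Lemma 5 to the main hypotheses $h_j=(j,0)$, with $T=\lfloor10^{-7}m/\varepsilon\rfloor$. Let $\sigma$ be the minimum of $T$, $\tau$ and the first round with $u_r(t)>0$.

Lemma 1 gives $N_r(\sigma)=0$. Thus $\sum_jI_\sigma(0,h_j)\le121\varepsilon T\le10^{-4}m$, and (13) holds.

Set
$$M=\bigl\lceil(2\beta+2+4\log(100K))/\lambda\bigr\rceil,$$
which does not depend on $\varepsilon$. Under $\mathbb P_0$, the observations can be taken from one i.i.d. standard Gaussian sequence, with partial sums $\Sigma_t$. Define three events:

- $E_1$: for every hypothesis $h$, with twin $h'$, and every $t$, we have $\frac12Y_t(h)+2Z_t(h,h')<2\beta-\frac12$.
- $E_2$: $|\Sigma_t|>11t\sqrt{\varepsilon/2}$ for $1\le t\le M$.
- $E_3$: $\xi\le\log(100K)$.

For $E_1$, let $y$ and $y-v$ be the means of $h$ and $h'$ under an action, in the units of Section V. The exponential of the increment of $\frac12Y_t(h)+2Z_t(h,h')$ has $\mathbb P_0$-mean
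$$\exp\bigl(\varepsilon(6v^2-2yv-y^2/4)\bigr).$$
Either $v=0$, or $|v|=1$ and $|y|\ge11$. In both cases this mean is at most one. Ville's inequality gives $\mathbb P_0(E_1^c)\le Ke^{1/2-2\beta}\le0.01$.

We also have $\mathbb P_0(E_3^c)\le0.01$. Since $M$ is fixed, we can choose $\varepsilon$ so small that $\mathbb P_0(E_2^c)\le0.01$ and $T\ge1$.

Now work on $U\cap E_1\cap E_2\cap E_3$, at times $t\le\sigma$. Every champion has $Y_t\ge-1$. By $E_1$, no champion eliminates its twin, so the allocations derived above apply.

The initial champion is a starter. If $1\le t\le M$ and only $a_0$ has been used so far, every main hypothesis has $Y_t=0$. By $E_2$, some starter has
$$Y_t=11\sqrt{2\varepsilon}\,|\Sigma_t|-121\varepsilon t>0 .$$
By induction, no champion is main and every target is concentrated on $a_0$ for $t\le\min\{M,\sigma\}$.

For $M\le t\le\sigma$, every guide $g$ has $I_t(0,g)\ge\lambda M$. By $E_3$,
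$$Y_t(g)\le2\xi-\tfrac12I_t(0,g)\le-\beta-1 .$$
The champion leads every guide by at least $\beta$, so $S_t$ contains no guide. The target therefore has $u_r(t)=0$.

No target through time $\sigma$ uses $r$, and $\sigma<\tau$. Hence $\sigma=T$ on this event, and $\mathbb P_0(U,\sigma<T)\le0.03$. Lemma 5 gives $\bar\tau(\mathrm{FullElim})\ge T/22\ge cK/\varepsilon$. ∎

### F. Proofs of the Corollaries and Remark 2

**Corollary 1.** The column for $B$ follows from (3) and Theorem 2. The upper bounds for $\tau$ follow from (2), (3) and $1/D_0\le K/\Delta$. The lower bound $K^{3/2}$ follows from $\tau\ge B$.

For the lower bound $K\beta$, let $h^*$ have all means zero. Give each opponent one action, whose mean is $\sqrt{2\Delta}$ under that opponent and zero otherwise. Take $\Delta\le1/K$. Then $\eta\le1$ and $D_0=\Delta/(K-1)$, so Lemma 4 applies. ∎

**Corollary 2.** We have $\psi(\beta)\le\beta+2\sqrt{\beta\kappa}+4\kappa+1$ and $\psi(\log K)\le C\log K$. Substitute these into (2), and use (3) and $1/D_0\le K/\Delta$.

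For the lower bound, use the standard search instance. Action $j$ has mean $\sqrt{2\Delta}$ under hypothesis $j$ and zero otherwise, with $\Delta\le1/(K+1)$. Here $D_0=\Delta$.

Take any $\delta$-PAC policy and put $T=\lfloor K/(8\Delta)\rfloor$. Up to time $\min\{\tau,T\}$, the divergences $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ average at most $1/8$. By Pinsker's and Jensen's inequalities, the total variation distances average at most $1/4$.

The events $\{\tau\le T,\text{ recommend }j\}$ are disjoint, so their $\mathbb P_j$-probabilities average at most $1/K+1/4<0.6$. Some $j$ therefore has $\mathbb P_j(\tau>T)\ge0.3$, and $\mathbb E_j[\tau]\ge K/(27\Delta)$. At $\delta=0.1$, the first term of Corollary 2 is only $O(\log K/\Delta)$. ∎

**Remark 2.** For TaS and StopElim, the threshold does not affect sampling. The proof of Theorem 2 uses only that the stopping threshold is at least $\beta$.

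For FullElim, put $\tau'=\min\{\tau,n\}$. The argument leading to (9), with $\theta=1/2$, gives
$$\Delta\tau'\le\sum_{g\ne h^*}(2\beta+2b\log\tau'+4\xi_g+1).$$
By Jensen's inequality, $y=\mathbb E[\tau']$ satisfies $y\le(K/\Delta)(2\beta+2b\log y+5)$. Hence $y=O_b\bigl((K/\Delta)(\beta+\log(K/\Delta))\bigr)$, uniformly in $n$. Substitute $\Delta=1/(4K+4)$ and let $n\to\infty$. ∎
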